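# The directed Maximum Traveling Salesman Problem in one dimension: exact solution and arithmetic corrections for concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Maximum Traveling Salesman Problem for $N$ cities on a line, when rightward and leftward steps are charged by two different concave increasing functions of their length. We describe an optimal tour for every $N$ and compute it in $O(N^3)$ operations. We then take independent uniform cities and costs $at^p$ and $bt^p$, with $0<p<1$ and $a>b>0$. The best assignment is already a tour with probability $\varphi(N)/N+o(1)$, where $\varphi$ is Euler's function. We find the average optimal cost up to $o(1)$, and the limit law of the assignment–tour gap given that the best assignment has a fixed number of cycles. The average gap vanishes for prime $N$. Its slowest decay along a subsequence is $N^{-3/2-1/\omega+o(1)}$, where $\omega$ is the irrationality exponent of the limiting fraction of leftward steps, taken to be infinite if this fraction is rational.

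## 1. Introduction

A random optimization problem can be viewed as a disordered system in its ground state, and finite-size corrections reveal the effect of its constraints. For the directed Traveling Salesman Problem (TSP), the price of requiring a single cycle is the gap between the optimal tour and the optimal assignment. With independent weights this gap was studied by Karp [1] and by Frieze and Sorkin [2]. Euclidean weights are strongly correlated, but on a line the order of the points can make an exact treatment possible.

Caracciolo and Vanoni [3] have recently treated the undirected Maximum TSP (MaxTSP) on a line. For the concave cost $|x_i-x_j|^p$, $0<p<1$, the answer depends on the parity of $N$. One cycle is always optimal when $N$ is odd, while $N/2$ cycles compete when $N$ is even. This alternative goes back to work on cities in convex position and on symmetric matrices with a quadrangle inequality [4, 5].

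We ask what becomes of the parity effect when the two directions of travel are priced differently:

$$
w_{ij}=\begin{cases}\psi_+(x_j-x_i)& \text{if } x_j>x_i,\\ \psi_-(x_i-x_j)&\text{if } x_j<x_i,\end{cases}\tag{1.1}
$$

with $\psi_\pm$ concave and increasing. It turns into a dependence on all the divisors of $N$.

1. For any positions, some optimal assignment is a rotation $i\mapsto i+k \bmod N$. Some optimal tour arises from this rotation, or a neighbouring one, by exchanges of adjacent cities, and it can be found in $O(N^3)$ operations (Theorem 4.1).
2. For independent uniform points and $\psi_+(t)=at^p$, $\psi_-(t)=bt^p$, with $0<p<1$ and $a>b>0$, the gap vanishes with probability $\varphi(N)/N+o(1)$. Given that the best assignment has a fixed number $g\ge2$ of cycles, the gap has order $1/(N^3\log N)$ and an explicit limit law (Theorems 5.3 and 5.4).
3. In the same model we compute the first two terms of the average optimal cost. The slowest decay of the average gap depends on how well the limiting fraction of leftward steps is approximated by rationals (Theorems 6.1 and 6.2).

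Several ingredients of the first result are known. The optimality of rotations is a discrete form of a theorem on Monge transport on the circle [6]. Joining subtours by adjacent exchanges is the method of Gilmore and Gomory [7], extended by Burdyuk and Trofimov and others to permuted Monge matrices [8, 9]. We use it on a cylinder, where tours have a winding number. In a different context, Galashin and Lam [10, Proposition 2.3], using work of He and Nie, showed that bounded affine permutations which project to $N$-cycles can be reduced to ones with $\gcd(k,N)-1$ inversions. These minimal elements are our candidate tours. To our knowledge, the resulting solvable case of the asymmetric MaxTSP and the probabilistic results are new.

Section 2 fixes the notation and Section 3 gives the comparison Lemmas. Section 4 contains the exact solution. Sections 5 and 6 treat random instances and their averages, and Section 7 concludes. The large-$N$ estimates are proved in Appendix A.

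## 2. The problem

Let $N\ge3$ and $x_1<\dots<x_N$. An *assignment* is a permutation $\pi$ of $[N]=\{1,\dots,N\}$ without fixed points. Its cost is $E(\pi)=\sum_i w_{i\pi(i)}$. A *tour* is an assignment with a single cycle. Let $A_{\max}$ and $E_{\max}$ be the largest costs of an assignment and of a tour. The *gap* is

$$\Delta_N=A_{\max}-E_{\max}\ge0 .$$

We identify an assignment with its lift to $\mathbb Z$. This is the unique bijection that agrees with it modulo $N$ and satisfies

$$i<\pi(i)<i+N,\qquad \pi(i+N)=\pi(i)+N .$$

For integers $i<j<i+N$, let $W(i,j)$ be $w_{ij}$ with the indices reduced modulo $N$. The *winding number*

$$k=\frac1N\sum_{i=1}^N(\pi(i)-i)\in[N-1]$$

is the number of leftward steps.

The rotation $\rho_k(i)=i+k$ has winding number $k$. Its cycles are the residue classes modulo $\gcd(k,N)$. We put

$$F_k=E(\rho_k),\qquad D_k=F_{k+1}-F_k ,$$

and let $k^*$ be the smallest maximizer of $F_k$. Finally, $T_k$ is the largest cost of a tour with winding number $k$.

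## 3. The main Lemmas

The first Lemma is a directed version of the four-point comparisons in [3].

**Lemma 3.1.** *If $\psi_\pm$ are concave and increasing, then*

$$W(i,j)+W(i',j')\ge W(i,j')+W(i',j)\qquad\text{for } i<i'<j<j'<i+N. \tag{Q}$$

*The inequality is strict if $\psi_\pm$ are strictly concave and strictly increasing.*

*Proof.* Reduce the indices to $[N]$. Their order is one of the four cyclic shifts of $(i,i',j,j')$.

For the orders $(i,i',j,j')$ and $(j,j',i,i')$, all four steps have the same direction. Then (Q) has the form $\psi(y+s)+\psi(y+s')\ge\psi(y+s+s')+\psi(y)$, which follows from concavity.

For the order $(j',i,i',j)$, monotonicity gives $w_{ij}\ge w_{i'j}$ and $w_{i'j'}\ge w_{ij'}$. For $(i',j,j',i)$, it gives $w_{ij}\ge w_{ij'}$ and $w_{i'j'}\ge w_{i'j}$. ∎

Until the end of Section 4 we use only (Q). An *inversion* of $\pi$ is a pair $i<i'$ with $\pi(i)>\pi(i')$. To *remove* it is to exchange these two values, periodically modulo $N$.

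**Lemma 3.2.** *Removing an inversion gives an assignment with the same winding number and no smaller cost. Hence $\rho_k$ is a best assignment of winding number $k$, and $A_{\max}=F_{k^*}$. If (Q) is strict, every optimal assignment is a rotation.*

*Proof.* An inversion satisfies $i<i'<\pi(i')<\pi(i)<i+N$, so the new steps are admissible and (Q) applies. Each removal decreases $\sum_{i=1}^N(\pi(i)-i)^2$. Repeated removals therefore end at an increasing bijection of $\mathbb Z$, which is a rotation. ∎

For $2\le j-i\le N-2$, define the exchange cost

$$\delta(i,j)=W(i,j)+W(i+1,j+1)-W(i,j+1)-W(i+1,j)\ge0 .$$

When $k$ is understood we write $\delta_i=\delta(i,i+k)$. Summing over a period gives, for $2\le k\le N-2$,

$$M_k:=\sum_{i=1}^N\delta_i=2F_k-F_{k-1}-F_{k+1}=D_{k-1}-D_k\ge0. \tag{3.1}$$

Thus $F_k$ is concave in $k$. In this range, $k^*=k$ exactly when $D_{k-1}>0\ge D_k$.

## 4. The explicit solution

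Let $s_i$ exchange $i$ and $i+1$, periodically modulo $N$. Fix $k$ and put $g=\gcd(k,N)$. A *candidate* is a composition

$$\rho_k\,s_{i_1}\cdots s_{i_{g-1}},\qquad i_1,\dots,i_{g-1}\text{ distinct modulo } g .$$

For $g=1$ the only candidate is $\rho_k$. The *loss* of a candidate $\pi$ is $F_k-E(\pi)$.

**Theorem 4.1.** *Suppose that the weights satisfy (Q).*

*(i) Every candidate is a tour of winding number $k$. Its loss is at least $\sum_l\delta_{i_l}$, with equality if no two indices $i_l$ are consecutive modulo $N$.*

*(ii) The value $T_k$ is attained by a candidate.*

*(iii) $E_{\max}=\max\{T_k:|k-k^*|\le1\}$.*

*(iv) If each weight is available in constant time, an optimal tour can be found in $O(N\log N+NG^2)=O(N^3)$ operations, where $G$ is the largest $\gcd(k,N)$ among the winding numbers in (iii).*

*Proof.* (i) A product of at most $g-1$ exchanges moves each integer by at most $g-1$, and $g\le k\le N-g$. So every partial product is an assignment of winding number $k$. The pairs $\{i_l,i_l+1\}$ form a spanning path on the $g$ cycles of $\rho_k$. Each exchange therefore merges two cycles, and the result is a tour.

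Let $\pi=\rho_k\tau$ be a partial product and $s_i$ the next factor. Since $s_i$ does not occur in $\tau$, the map $\tau$ preserves $(-\infty,i]$. Hence $\pi(i)\le i+k<\pi(i+1)$, and telescoping gives

$$E(\pi)-E(\pi s_i)=\sum_{j=\pi(i)}^{\pi(i+1)-1}\delta(i,j)\ge\delta_i .$$

Equality holds if $\tau$ fixes $i$ and $i+1$.

(ii) We use the subword property of the Bruhat order in the affine symmetric group [11, Theorem 2.2.2 and Section 8.3]. Every bijection $\tau$ of $\mathbb Z$ with $\tau(i+N)=\tau(i)+N$ and $\sum_{i=1}^N(\tau(i)-i)=0$ is a product of the $s_i$. The product of any subword of a shortest such word is obtained from $\tau$ by successively removing inversions.

Let $\pi=\rho_k\tau$ be a tour of winding number $k$, and take a shortest word for $\tau$. Suppose that two residues $r\neq r'$ modulo $g$ are missing among its indices. Then the union of the classes $r+1,\dots,r'$ is invariant under every letter and under $\rho_k$. This is impossible for a tour.

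So there is a subword $\tau'$ of $g-1$ letters whose indices are distinct modulo $g$. Composing on the left with $\rho_k$ does not change inversions. Lemma 3.2 gives $E(\rho_k\tau')\ge E(\pi)$.

(iii) Suppose $g\ge2$ and put $m=N/g\ge2$. For $0\le j<m$, take the indices $i_r=r+g(j+r)$, $1\le r<g$. No two are consecutive modulo $N$, and the $m$ index sets are disjoint modulo $N$. By (i), one of these candidates has loss at most $M_k/2$. Thus

$$T_k\ge\tfrac12(F_{k-1}+F_{k+1}),\qquad 2\le k\le N-2. \tag{4.1}$$

For $g=1$ this follows from (3.1). By concavity, $T_{k^*+1}\ge F_{k^*+2}\ge T_k$ for all $k\ge k^*+2$. The same argument applies on the other side.

(iv) Bisection on the sign of $D_k$ finds $k^*$ in $O(N\log N)$ operations. It remains to find the best candidate for a given $k$.

Suppose a candidate omits the residue $r$. List its indices in the order of their residues $r+1,\dots,r+g-1$. Cut the list into maximal runs $c,c+1,\dots,d-1$ of indices consecutive modulo $N$. Different runs act on disjoint intervals $[c,d]$, so their losses add.

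The products of $s_c,\dots,s_{d-1}$, in all orders, are exactly the cycles on $[c,d]$ that ascend from $c$ to $d$ and then descend. This follows by induction, since $s_{d-1}$ inserts $d$ immediately before or after $d-1$.

The least loss $\ell(c,d)$ of a run is therefore given by the usual recursion for pyramidal tours [8], with weights $W(u,u'+k)$. A state is the pair of ends $(u,u')$ of a path that descends to $c$, ascends again, and covers $[c,\max(u,u')]$. The next point is attached to one of the two ends. For each $c$ there are $O(g^2)$ states, and closing the paths gives all $\ell(c,d)$ with $d<c+g$.

Finally, we choose runs of total length $g-1$. If one interval ends at $d$, the next must start at some $c'\equiv d\pmod g$ with $c'\not\equiv d\pmod N$. For each $r$ this is a shortest-path computation over the $N$ possible endpoints, processed class by class. Keeping the two best endpoints in each class makes it $O(Ng)$. Trying all $r$ costs $O(Ng^2)$. ∎

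In particular, **$\Delta_N=0$ for every configuration when $N$ is prime.**

The theorem also explains the parity effect of [3]. If $\psi_+=\psi_-$, then $F_k=F_{N-k}$, so $\lfloor N/2\rfloor$ is a maximizer. It is coprime to $N$ when $N$ is odd, and gives $g=N/2$ when $N$ is even. For example, when $N=8$ the candidate $\rho_4s_1s_6s_3$ is the cycle $(1,6,3,8,4,7,2,5)$ drawn in [3].

Condition (Q) covers two further problems. A change of sign gives the directed *minimum* TSP on a line with convex decreasing $\psi_\pm$. It also holds for the vertices of a convex polygon under any asymmetric norm, by the triangle inequality through the intersection of two diagonals.

## 5. The random problem

From now on the points are independent and uniform in $[0,1]$, and

$$\psi_+(t)=at^p,\qquad\psi_-(t)=bt^p,\qquad 0<p<1,\quad a>b>0. \tag{5.1}$$

The case $a<b$ follows by reflection. The function

$$f(u)=a(1-u)u^p+bu(1-u)^p$$

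is strictly concave, vanishes at $0$ and $1$, and has $f'(1/2)=2^{-p}(p-1)(a-b)<0$. So it has a unique maximizer $\alpha\in(0,1/2)$. With $\beta=1-\alpha$, this maximizer satisfies

$$\frac ab=\Big(\frac\alpha\beta\Big)^{1-p}\frac{\beta-p\alpha}{\alpha-p\beta}. \tag{5.2}$$

Define

$$c_0=p(a\alpha^{p-1}+b\beta^{p-1}),\qquad c_+=p(1-p)a\alpha^{p-2},\qquad c_-=p(1-p)b\beta^{p-2},$$

$$\lambda=-f''(\alpha)=2c_0+\beta c_++\alpha c_-,\qquad \sigma^2=\frac{c_0^2}{\lambda^2}\,\frac{\alpha(1-2\alpha)(2-\alpha)}{3\beta^2},\qquad \nu=\frac\beta{c_+}+\frac\alpha{c_-}.$$

The symbol $\tilde O$ hides powers of $\log N$, and constants may depend on $a,b,p$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-C})$ for every $C$. The centered normal density of variance $v$ is $\gamma_v$.

### 5.1. The winding number

Write $x_{i+1}-x_i=\xi_i/S$, where $\xi_0,\dots,\xi_N$ are independent standard exponentials and $S$ is their sum. In the proofs we use the spacings $\xi_i/N$, unless stated otherwise. This leaves all optimizers unchanged. It multiplies all costs and cost differences by $(S/N)^p$, which is $1+\tilde O(N^{-1/2})$ w.o.p.

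The fluctuations of $k^*$ will be governed by

$$\Lambda=\sum_{j=1}^{N-1}K(j/N)(\xi_j-1),\qquad K(s)=c_0\Big[\mathbf 1_{(\alpha,\beta)}(s)-\frac{\beta-\alpha}{\alpha\beta}\min(s,1-s,\alpha)\Big].$$

Integration gives $\int_0^1K^2=\lambda^2\sigma^2$, so $\mathbb E\Lambda^2=\lambda^2\sigma^2N+O(1)$. On $(\alpha,\beta)$ the function $K$ has the constant value $\kappa=c_0\alpha/\beta>0$.

A central limit theorem for $k^*$ would say nothing about its divisors. To resolve single integers we vary one continuous parameter. Let $B$ be the set of integers in the middle third of $[\alpha N,\beta N]$, and put $n=|B|$ and $U=\sum_{j\in B}\xi_j$. Let $\mathcal F$ be the $\sigma$-field generated by $(\xi_j)_{j\notin B}$ and $(\xi_j/U)_{j\in B}$. Then $U$ is a Gamma$(n)$ variable independent of $\mathcal F$, and

$$\Lambda=\kappa(U-n)+\Lambda',$$

where $\Lambda'$ involves only the $\xi_j$ with $j\notin B$.

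Let $\xi(t)$ be the configuration obtained by rescaling the block $B$ to have sum $t$. It is $\mathcal F$-measurable. Set

$$\mathcal I=\{k:|k-\alpha N|\le\sqrt N\log^5N\},\qquad J=\{t:|t-n|\le\sqrt N\log^6N\}.$$

**Lemma 5.1.** *There is an event $\mathcal G\in\mathcal F$ of overwhelming probability on which $\Lambda'=O(\sqrt N\log^4N)$ and the following holds. Uniformly for $t\in J$ and $k\in\mathcal I$, the configuration $\xi(t)$ satisfies $\max_j\xi_j=\tilde O(1)$ and*

$$\delta_i=(1+\tilde O(N^{-1/2}))\,z_i,\qquad z_i:=\begin{cases}c_+\xi_i\xi_{i+k}/N^2&1\le i<N-k,\\ c_0\xi_{N-k}/N&i=N-k,\\ c_-\xi_i\xi_{i+k-N}/N^2&N-k<i<N,\\ c_0\xi_k/N&i=N,\end{cases}\tag{5.3}$$

$$NM_k=\mu_k+\tilde O(N^{-1/2}),\qquad \mu_k:=\lambda+c_0(\xi_k+\xi_{N-k}-2),\tag{5.4}$$

$$ND_k=\kappa(t-n)+\Lambda'-\lambda(k-\alpha N)+\tilde O(N^{1/4}),\tag{5.5}$$

$$\frac{d}{dt}(ND_k)=\kappa+\tilde O(N^{-1/2}).\tag{5.6}$$

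The proof is in Appendix A. By the concentration bound (A.1) there, w.o.p. $U\in J$ and $\Lambda=O(\sqrt N\log^4N)$. So (5.5) shows that $D_k$ changes sign inside $\mathcal I$, and w.o.p.

$$k^*\in\mathcal I,\qquad k^*=\alpha N+\Lambda/\lambda+\tilde O(N^{1/4}).\tag{5.7}$$

**Theorem 5.2.** *In the model (5.1), uniformly in $k$,*

$$\mathbb P(k^*=k)=\gamma_{\sigma^2N}(k-\alpha N)+\tilde O(N^{-3/4}).$$

*Proof.* We may assume $k-1,k\in\mathcal I$, since otherwise both terms are negligible. On $\mathcal G$, by (5.5) and (5.6), the function $t\mapsto D_k$ is increasing on $J$. It has a unique zero $t_k$, and

$$\kappa(t_k-n)=\lambda(k-\alpha N)-\Lambda'+\tilde O(N^{1/4}).$$

For $U\in J$, the event $k^*=k$ is the event $t_{k-1}<U\le t_k$. At $t=t_k$ we have $D_{k-1}=M_k$. Hence (5.4) and (5.6) give

$$t_k-t_{k-1}=\mu_k/\kappa+\tilde O(N^{-1/2}).$$

By Stirling's formula, the density of $U$ is $\gamma_n(t-n)+O(1/N)$ uniformly in $t$. The function $\gamma_n$ has Lipschitz constant $O(1/N)$. Therefore, on $\mathcal G$,

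$$\mathbb P(k^*=k\mid\mathcal F)=\mu_k\,\gamma_{\kappa^2n}\big(\lambda(k-\alpha N)-\Lambda''\big)+\tilde O(N^{-3/4}).\tag{5.8}$$

Here $\Lambda''$ is $\Lambda'$ without its terms $j=k$ and $j=N-k$. Removing them costs only $\tilde O(1/N)$.

Now $\mu_k$ has mean $\lambda$ and is independent of $\Lambda''$. The variance of $\Lambda''$ has order $N$, and $\gamma_{\kappa^2n}$ has total variation $O(N^{-1/2})$. By the Berry–Esseen theorem, replacing $\Lambda''$ by a normal variable changes the expectation of (5.8) by $O(1/N)$. The two variances add up to $\lambda^2\sigma^2N+O(1)$. Finally, $\lambda\gamma_{\lambda^2\sigma^2N}(\lambda y)=\gamma_{\sigma^2N}(y)$. ∎

**Theorem 5.3.** *In the model (5.1), uniformly over the divisors $g$ of $N$,*

$$\mathbb P(\gcd(k^*,N)=g)=\frac{\varphi(N/g)}N+\tilde O(N^{-1/4}).$$

*Moreover,*

$$\mathbb P(\Delta_N=0)=\frac{\varphi(N)}N+\tilde O(N^{-1/4}).$$

*Proof.* Summing Theorem 5.2 over $\mathcal I$, we may replace the law of $k^*$ by the Gaussian weights at a total error $\tilde O(N^{-1/4})$. The Gaussian is unimodal, so comparison with its integral gives, uniformly in $d\ge1$,

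$$\sum_{k\in d\mathbb Z}\gamma_{\sigma^2N}(k-\alpha N)=\frac1d+O(N^{-1/2}).$$

Apply inclusion–exclusion over the primes $q$ dividing $N/g$. There are $N^{o(1)}$ terms, and the main terms sum to $g^{-1}\prod_q(1-1/q)=\varphi(N/g)/N$.

By (5.6) and (5.7), the maximizer of $F_k$ is unique w.o.p. In that case Lemma 3.2, with strict (Q), shows that $\Delta_N=0$ exactly when $\gcd(k^*,N)=1$. ∎

Thus the probability that the best assignment is a tour has no limit. It tends to $1/2$ along powers of $2$ and to $1/3$ along powers of $6$. It tends to $0$ along products of the first primes.

### 5.2. The law of the gap

Let $k=\alpha N+O(\sqrt N)$, and let $\mathbb P_k$ be the law conditioned on $k^*=k$. This event has probability of order $N^{-1/2}$, so overwhelming events remain overwhelming. We record two further facts.

First, (5.8) and the Cauchy–Schwarz inequality give

$$\mathcal A_N\in\mathcal F,\quad\mathbb P(\mathcal A_N)\to0\quad\Longrightarrow\quad\mathbb P_k(\mathcal A_N)\to0.\tag{5.9}$$

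To apply this to the $z_i$, we use their values $\tilde z_i$ at the configuration $\xi(n)$. These are $\mathcal F$-measurable. W.o.p., $\delta_i$, $z_i$ and $\tilde z_i$ agree up to factors $1+o(1)$, uniformly in $i$.

Second, put $H_k=F_k-T_k$. When $k^*=k$, every tour of another winding number costs at most $\max(F_{k-1},F_{k+1})$. On $\mathcal G$, by (5.6), the condition $N\min(|D_{k-1}|,|D_k|)\le1/\log N$ confines $U\in J$ to a set of length $O(1/\log N)$. It therefore has probability $o(N^{-1/2})$. So, with $\mathbb P_k$-probability tending to one,

$$\min\Big(H_k,\frac1{N\log N}\Big)\le\Delta_N\le H_k.\tag{5.10}$$

**Theorem 5.4.** *In the model (5.1), fix $g\ge2$ and let $N\to\infty$ along multiples of $g$. Conditionally on $\gcd(k^*,N)=g$,*

$$\nu N^3(\log N)\,\Delta_N\ \xrightarrow{\ d\ }\ g\Big(\sum_{r=1}^g\zeta_r-\max_{1\le r\le g}\zeta_r\Big),$$

*where $\zeta_1,\dots,\zeta_g$ are independent standard exponentials.*

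*Proof.* Apply the inclusion–exclusion argument above to the tails $|k-\alpha N|>L\sqrt N$, and use $\varphi(N/g)/N\ge c_g/\log N$. It shows that $(k^*-\alpha N)/\sqrt N$ is tight under the conditioning. Hence it suffices to prove the limit under $\mathbb P_k$, along any sequence with $\gcd(k,N)=g$ and $(k-\alpha N)/\sqrt N$ convergent.

Define

$$Y_r=\frac\nu gN^3\log N\,\min_{i\equiv r\ (\mathrm{mod}\ g)}z_i .$$

At most four $z_i$ involve $\xi_k$ or $\xi_{N-k}$. For each of them $N^3z_i\to\infty$ in probability. We omit them from the minima, which by (5.9) is also harmless under $\mathbb P_k$.

*The limit under $\mathbb P$.* Since $g$ divides $k$ and $N$, different classes use disjoint sets of spacings. So the $Y_r$ are independent. For independent standard exponentials, as $z\to0$,

$$\mathbb P(\xi\xi'\le z)\sim z\log(1/z),\qquad \mathbb P(\xi\xi'\le z,\ \xi'\xi''\le z)\le\int_0^\infty\min(1,z/s)^2\,ds=2z.\tag{5.11}$$

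Fix $y>0$, and call $i$ *small* if $z_i\le gy/(\nu N^3\log N)$. By the first formula, the expected number of small indices in a class tends to $(y/\nu)(\beta/c_++\alpha/c_-)=y$.

The variable $z_i$ shares a spacing only with $z_{i\pm k}$. By the second formula, the expected number of dependent pairs of small indices is $O(1/\log N)$. The corresponding sum of products of probabilities is $O(1/N)$. The Chen–Stein theorem [12] then gives $\mathbb P(Y_r>y)\to e^{-y}$.

Also, two consecutive indices are both small with total probability $O(1/N)$. Hence, with probability tending to one, no two of the $g$ minimizing indices are consecutive.

*The limit under $\mathbb P_k$.* The variable $\mu_k$ is independent of $(Y,\Lambda'')$. We claim that $Y$ and $\Lambda''/\sqrt N$ are asymptotically independent.

For fixed real $s$, tilt $\mathbb P$ by $e^{s\Lambda''/\sqrt N}$. The $\xi_j$ remain independent exponentials, now with means $1+O(N^{-1/2})$. This amounts to multiplying each $z_i$ by $1+o(1)$, so $Y$ has the same limit under every tilt. The normalizing constants converge to a Gaussian moment generating function. The continuity theorem for moment generating functions proves the claim.

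By (5.8), the density of $\mathbb P_k$ with respect to $\mathbb P$ on $\mathcal F$ is $\mu_k\,h(\Lambda''/\sqrt N)+o(1)$ in $L^1$, for a bounded continuous function $h$. Passing to the $\tilde z_i$, we conclude that $Y$ has the same limit under $\mathbb P_k$. By (5.9), the minimizing indices are still nonconsecutive with probability tending to one.

Theorem 4.1(i)–(ii) now gives

$$\nu N^3(\log N)H_k=(1+o(1))\,g\Big(\sum_rY_r-\max_rY_r\Big)$$

with probability tending to one. The theorem follows from (5.10). ∎

## 6. Average optimal cost

### 6.1. The first two terms

**Theorem 6.1.** *In the model (5.1),*

$$\mathbb E[E_{\max}]=Nf(\alpha)-\frac{p(1+p)}2f(\alpha)-\frac{\alpha\beta(c_++c_-)}2+\frac{\lambda\sigma^2}2+\tilde O(N^{-1/4}).$$

*Proof.* For the original points in $[0,1]$, the difference $x_{i+l}-x_i$ has the Beta$(l,N+1-l)$ law. Thus

$$\mathbb E[F_k]=\frac{\Gamma(N+1)}{\Gamma(N+1+p)}\left[a(N-k)\frac{\Gamma(k+p)}{\Gamma(k)}+bk\frac{\Gamma(N-k+p)}{\Gamma(N-k)}\right].$$

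For $k_0=\alpha N+O(1)$, Stirling's formula gives

$$\mathbb E[F_{k_0}]=Nf(\alpha)-\frac{p(1+p)}2f(\alpha)-\frac{\alpha\beta(c_++c_-)}2+O(1/N).\tag{6.1}$$

Sum (5.5) between $k_0$ and $k^*$, and use (5.7). This gives, w.o.p.,

$$F_{k^*}-F_{k_0}=\frac{\Lambda^2}{2\lambda N}+\tilde O(N^{-1/4}).$$

By (4.1) and (5.4), w.o.p. $\Delta_N\le M_{k^*}/2=\tilde O(1/N)$. Both estimates survive the return to the original scale. There all costs are at most $aN$, so the exceptional event is negligible. It remains to use $\mathbb E\Lambda^2=\lambda^2\sigma^2N+O(1)$. ∎

The term $\lambda\sigma^2/2$ is the gain from adapting the winding number to the sample. It is absent in the undirected problem. Indeed, for $a=b=1$ and even $N$, inequality (4.1) gives $F_{N/2-1}\le E_{\max}\le F_{N/2}$. Formula (6.1) remains valid with $\alpha=1/2$, and yields

$$\mathbb E[E_{\max}]=2^{-p}N-2^{-p-1}p(3-p)+O(1/N).$$

This proves the expansion anticipated for even $N$ in [3].

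### 6.2. The average gap

Let $\omega$ be the supremum of the $\theta$ for which $|\alpha-h/q|<q^{-\theta}$ has infinitely many integer solutions $(h,q)$ with $q\ge1$. For irrational $\alpha$ this is the irrationality exponent, and $\omega\ge2$. We do not require reduced fractions, so $\omega=\infty$ for rational $\alpha$.

**Theorem 6.2.** *In the model (5.1),*

$$\limsup_{N\to\infty}\frac{\log\mathbb E[\Delta_N]}{\log N}=-\frac32-\frac1\omega .$$

*Proof. Upper bound.* Let $k\in\mathcal I$, $g=\gcd(k,N)$ and $m=N/g$. For $1\le r<g$, consider the indices $i=r+gj$ with $0\le j<m$ and $j\equiv r\pmod2$. There are at least $m/3$ of them. Choose the one with the smallest $\xi_i$. W.o.p. it satisfies $\xi_i\le(\log^2N)/m$, simultaneously for all $k$ and $r$.

By the parity condition, no two chosen indices are consecutive. None equals $N-k$ or $N$, since these are multiples of $g$. Theorem 4.1 and (5.3) give $H_k=\tilde O(g^2/N^3)$. Since $\Delta_N\le H_{k^*}$, Theorem 5.2 yields

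$$\mathbb E[\Delta_N]\le\tilde O(N^{-7/2})\sum_{k\in\mathcal I}\gcd(k,N)^2.\tag{6.2}$$

For $k\in\mathcal I$, the fraction $k/N$ has reduced denominator $N/g$ and lies within $\tilde O(N^{-1/2})$ of $\alpha$. If $\omega<\theta<\infty$, then $|\alpha-h/q|\ge c\,q^{-\theta}$ for all $h,q$. Hence

$$g\le G:=N^{1-1/(2\theta)+o(1)}.$$

If $\omega=\infty$, take $G=N$. In both cases $G\ge\sqrt N$. Since $N$ has $N^{o(1)}$ divisors,

$$\sum_{k\in\mathcal I}\gcd(k,N)^2\le\sum_{g\mid N,\ g\le G}g^2\Big(\frac{|\mathcal I|}g+1\Big)\le N^{o(1)}G^2 .$$

Insert this in (6.2), and let $\theta\downarrow\omega$ when $\omega$ is finite.

*Lower bound.* Fix $1<\theta<\omega$, and take solutions of $|\alpha-h/q|<q^{-\theta}$ with $q\to\infty$. Put

$$N=q\lceil q^{2\theta-1}\rceil,\qquad k=hN/q .$$

Then $|k-\alpha N|\le\sqrt{2N}$ and $g=\gcd(k,N)\ge N/q\ge N^{1-1/(2\theta)}$.

Let $m=N/g$. Call a nonzero class modulo $g$ *cheap* if it contains an $i$ with $\tilde z_i\le1/(mN^2\log^2N)$. By (5.11) and a union bound over its $m$ indices, a given class is cheap with probability $O(1/\log N)$. By Markov's inequality and (5.9), at most $g/4$ classes are cheap with $\mathbb P_k$-probability tending to one.

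Every candidate then uses at least $3g/4-2$ nonzero classes that are not cheap. Theorem 4.1 and (5.10) give, with $\mathbb P_k$-probability tending to one,

$$\Delta_N\ge\frac{g^2}{2N^3\log^2N}.$$

Since $\mathbb P(k^*=k)$ has order $N^{-1/2}$, we obtain $\mathbb E[\Delta_N]\ge N^{-3/2-1/\theta-o(1)}$ along this sequence. Let $\theta\uparrow\omega$. ∎

Almost every real number has $\omega=2$, and the smooth map (5.2) sends null sets to null sets. So, for each $p$, the exponent is $-2$ for almost every ratio $a/b>1$. It is $-3/2$ whenever $\alpha$ is rational. An example is $p=1/2$ and $a/b=4\sqrt{2/3}$, where $\alpha=2/5$.

## 7. Conclusions

For concave increasing costs, the MaxTSP on a line remains exactly solvable when the two directions are priced differently. The best assignment is a rotation with $\gcd(k^*,N)$ cycles. Symmetry holds $k^*$ at the middle of its range, so the undirected problem depends only on the parity of $N$.

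For uniform points and the costs (5.1), any fixed asymmetry spreads $k^*$ over about $\sqrt N$ integers. This leads to

$$\mathbb P(\Delta_N=0)=\frac{\varphi(N)}N+o(1),\qquad \limsup_{N\to\infty}\frac{\log\mathbb E[\Delta_N]}{\log N}=-\frac32-\frac1\omega .$$

We have not treated the directed MaxTSP with convex costs, or the crossover in which $a-b$ tends to zero with $N$.

## Appendix A. Large $N$ behavior

We prove Lemma 5.1. A polynomial $Q$ of degree at most two in independent exponentials satisfies $\|Q\|_q\le Cq^2\|Q\|_2$ for $q\ge2$, with $C$ absolute. This is a case of the moment inequality for log-concave measures [13]. By Markov's inequality,

$$|Q|\le\|Q\|_2\log^4N\quad\text{w.o.p.},\tag{A.1}$$

simultaneously for any family of polynomially many such $Q$.

Put $\eta_j=\xi_j-1$. Call a configuration *regular* if $\max_j\xi_j=\tilde O(1)$ and all partial sums of the $\eta_j$ are $\tilde O(\sqrt N)$. In a regular configuration, uniformly,

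$$y_{i,l}:=x_{i+l}-x_i=l/N+\tilde O(N^{-1/2}).$$

With $R_l=\sum_{i=1}^{N-l}y_{i,l}^p$, we have $F_k=aR_k+bR_{N-k}$ and

$$D_k=a(R_{k+1}-R_k)-b(R_{N-k}-R_{N-k-1}).\tag{A.2}$$

The equation $f'(\alpha)=0$ can be rewritten as

$$c_0(\beta-\alpha)=\alpha\beta(c_+-c_-).\tag{A.3}$$

### A.1. Estimates for every regular configuration

For $1\le i<N-k$, put $y=x_{i+k}-x_{i+1}=\alpha+\tilde O(N^{-1/2})$. Then

$$\delta_i=ap(1-p)\int_0^{\xi_i/N}\!\!\int_0^{\xi_{i+k}/N}(y+s+s')^{p-2}\,ds'\,ds .$$

For $N-k<i<N$ the same computation applies, with $b,\beta,\xi_{i+k-N}$ in place of $a,\alpha,\xi_{i+k}$. The two remaining exchange costs are

$$\delta_{N-k}=a\big[(x_N-x_{N-k})^p-(x_N-x_{N-k+1})^p\big]+b\big[(x_{N-k+1}-x_1)^p-(x_{N-k}-x_1)^p\big],$$

$$\delta_N=a\big[(x_{k+1}-x_1)^p-(x_k-x_1)^p\big]+b\big[(x_N-x_k)^p-(x_N-x_{k+1})^p\big].$$

The mean value theorem gives (5.3).

Next, let $j\in B$ and $\partial_j=\partial/\partial\xi_j$. We have

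$$N\partial_jR_l=p\sum_{i=\max(1,j-l+1)}^{\min(j,N-l)}y_{i,l}^{p-1}.$$

Passing from $l=k$ to $k+1$ adds one term. Passing from $l=N-k-1$ to $N-k$ removes one term. In both cases the other $k$ lengths increase by $\xi_{i+l}/N$, and these increments sum to $\alpha+\tilde O(N^{-1/2})$. Therefore

$$N\partial_j(R_{k+1}-R_k)=p\alpha^{p-1}-p(1-p)\alpha^{p-1}+\tilde O(N^{-1/2}),$$

$$N\partial_j(R_{N-k}-R_{N-k-1})=-p\beta^{p-1}-p(1-p)\alpha\beta^{p-2}+\tilde O(N^{-1/2}).$$

By (A.2) and (A.3),

$$N\partial_jD_k=c_0-\alpha(c_+-c_-)+\tilde O(N^{-1/2})=\kappa+\tilde O(N^{-1/2}).$$

The derivative in $t$ is a convex combination of these derivatives. This proves (5.6).

### A.2. Estimates for the sampled configuration

By (A.1), w.o.p. the sampled configuration is regular, $U\in J$, and $\Lambda'=O(\sqrt N\log^4N)$. Summing (5.3) and applying (A.1) to the two centered sums of products gives (5.4).

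For (5.5), first take $l=uN+O(1)$ with $u\in\{\alpha,\beta\}$. Put $e_i=N^{-1}\sum_{j=i}^{i+l-1}\eta_j$. Taylor's formula gives

$$R_{l+1}-R_l=\frac pN\sum_{i=1}^{N-l-1}\xi_{i+l}\big(u^{p-1}+(p-1)u^{p-2}e_i\big)-u^p-pu^{p-1}e_{N-l}+\tilde O(1/N).$$

The sum $\sum_i\eta_{i+l}e_i$ has orthogonal terms and bounded second moment, so it is $\tilde O(1)$ w.o.p. Collecting the terms linear in $\eta$,

$$N(R_{l+1}-R_l)=N\big[p(1-u)u^{p-1}-u^p\big]+\sum_jK_u(j/N)\eta_j+\tilde O(1),$$

where

$$K_u(s)=pu^{p-1}(\mathbf 1_{s>u}-\mathbf 1_{s>1-u})-p(1-p)u^{p-2}\min(s,1-s,\alpha).$$

Insert this in (A.2) with $k_0=\lfloor\alpha N\rfloor$. The deterministic part is $Nf'(\alpha)=0$. By (A.3), $aK_\alpha-bK_\beta=K$ away from the two jumps. Hence $ND_{k_0}=\Lambda+\tilde O(1)$.

For other $k\in\mathcal I$, sum the identity $D_{j-1}-D_j=M_j$ between $k_0$ and $k$, and use (5.4). There are $\tilde O(\sqrt N)$ terms. By (A.1), the sum of the $\mu_j-\lambda$ is $\tilde O(N^{1/4})$ w.o.p. This proves (5.5) at $t=U$.

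### A.3. Uniformity in $t$

Work on the overwhelming event just described. For $t\in J$, the configuration $\xi(t)$ is obtained by multiplying the block $B$ by $t/U=1+\tilde O(N^{-1/2})$. It is therefore regular, and (5.3) and (5.6) hold throughout $J$.

By (5.3), each $\delta_i$ changes by a factor $1+\tilde O(N^{-1/2})$. The variable $\mu_k$ does not change, because $k,N-k\notin B$. So (5.4) holds throughout $J$. Integrating (5.6) from $U$ to $t$ extends (5.5), with an additional error $\tilde O(1)$.

Let $\mathcal G$ be the event that all the bounds of Lemma 5.1, with the constants and logarithmic powers just obtained, hold for every $t\in J$. It belongs to $\mathcal F$ and contains an event of overwhelming probability. ∎
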